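# A short proof of the risk bound for hard thresholding of complex wavelet coefficients

Claude

*Autonomous unpublished manuscript*

**Summary.** Barber and Nason bounded the risk of hard thresholding a bivariate normal wavelet coefficient by three inequalities, using several pages of integration over regions of the plane. We replace that calculation by a reflection in the origin and the arithmetic-geometric mean inequality. For any positive definite covariance matrix, this shows that the risk is at most its value at zero plus an explicit multiple of the squared modulus of the mean. In their 2003 preprint an eigenvalue is inverted in the third inequality, which therefore fails for some covariance matrices if its constants are independent of the threshold. We prove the first two inequalities and the corrected third for every positive definite covariance matrix. We also prove the third as printed for exactly those matrices for which it is true.

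*Keywords:* Complex-valued wavelets; Hard thresholding; Preliminary test estimator; Risk bound; Symmetrization.

## 1 Introduction

When a real signal in Gaussian noise is decomposed with complex-valued wavelets, each empirical coefficient is a pair of normal variables, usually correlated. A single coefficient can thus be modelled as

$$X\sim N_2(\mu,\Sigma), \tag{1}$$

where $\mu$ is to be estimated and $\Sigma$ is known and positive definite. Following Downie and Silverman (1998), Barber and Nason (2003) keep $X$ when $X^T\Sigma^{-1}X$ exceeds a threshold and replace it by zero otherwise. Their Theorem 1 bounds the risk of this rule.

Their proof compares an ellipse with an off-centre disc, changes to polar coordinates and, when the disc misses the origin, estimates the contribution of each ray through the roots of a quadratic. This article gives a proof that needs none of that geometry and evaluates one elementary integral. All references to their statements and equations are to the preprint of 9 May 2003. We have not compared it with the journal version (Barber and Nason, 2004).

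Section 2 sets out their bounds and related work. Section 3 states our results and explains the correction that one bound requires, and section 4 contains some discussion. The proofs, which rely on none of the cited results, are in appendices A and B.

## 2 Hard thresholding and its risk

### 2.1 The bounds of Barber and Nason

Let $\sigma\ge\tau>0$ be the eigenvalues of $\Sigma$, and put $a_2=\Sigma_{11}+\Sigma_{22}=\sigma+\tau$ and $\theta=X^T\Sigma^{-1}X$. Write $|\cdot|$ for the Euclidean norm, $I(\cdot)$ for an indicator and $\varphi_v$ for the univariate normal density with mean zero and *variance* $v$. The risk at threshold $t\ge0$ is

$$r(\mu,t)=E\,|X I(\theta>t)-\mu|^2 .$$

Barber and Nason state three bounds. The first, for $|\mu|\ge1$, is

$$r(\mu,t)\le(1+a_2)|\mu|^2. \tag{2}$$

The second, for $|\mu|<1$ and $|\mu|^2>ct$, is

$$r(\mu,t)\le K_1+K_2\,\varphi_\sigma(|\mu|)\,e^{tK_3}\,(|\mu|^2+tK_4+K_5)+K_6|\mu|^2. \tag{3}$$

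The third, for $|\mu|<1$ and $|\mu|^2<ct$, is

$$r(\mu,t)\le K_7\,\varphi_v(u)\,(u^2+K_8)+K_6|\mu|^2,\qquad u=\sqrt{ct}-|\mu|. \tag{4}$$

As their appendix B.6 makes clear, the positive constants $K_i$ may depend on $\Sigma$ but not on $\mu$ or $t$. They have $c=1/\tau$. Their derivation of (4) has $v=\sigma$, although their statement writes the density as $\phi_{0,\sigma^{-1/2}}$. We leave $c$ and $v$ free, so that one argument covers every reading.

### 2.2 Related risk calculations

For a real coefficient, Donoho and Johnstone (1994) compared the risk near zero with the risk at zero by bounding a second derivative. Barber and Nason took as their model a bound of Johnstone and Silverman (2004), of order $\mu^2+\lambda\varphi_1(\lambda)$ for a large threshold $\lambda$ on $|X|$. The easy inequality (5) below, and the deduction of (2) from it, are already in Barber and Nason (2003), who follow Johnstone and Silverman at that point.

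In several dimensions hard thresholding is a preliminary test estimator; see Sclove *et al.* (1972). Its exact risk can be written in terms of non-central $\chi^2$ distribution functions (Judge and Bock, 1978). Our inequality (6) could also be extracted from that formula, using the Poisson series for those distributions. The proof here needs neither the formula nor the series.

The idea that we borrow is the symmetrization behind the shifted ball inequality. This says that, for $Z\sim N(0,\Sigma)$ and a Borel set $B=-B$,

$$P(\mu+Z\in B)\ge \exp(-\mu^T\Sigma^{-1}\mu/2)\,P(Z\in B);$$

see, for example, Hoffmann-Jørgensen *et al.* (1979) or Li and Shao (2001). We symmetrize the product of the loss and the density instead of the density alone.

## 3 Bounding the risk by reflection

### 3.1 Comparison with the risk at zero

The following proposition makes no distinction between large and small means.

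**Proposition 1** *Let $X$ follow (1) with $\Sigma$ positive definite, and let $C=2+a_2/(2\tau)$. For all $\mu\in\mathbb R^2$ and $t\ge0$,*

$$r(\mu,t)\le a_2+|\mu|^2, \tag{5}$$

$$r(\mu,t)\le r(0,t)+C|\mu|^2, \tag{6}$$

$$r(0,t)=a_2(1+t/2)\,e^{-t/2}. \tag{7}$$

The proof is given in appendix A.

### 3.2 The three risk bounds

The bounds of section 2.1 follow directly, as appendix B shows.

**Theorem 1** *Let $X$ follow (1) with $\Sigma$ positive definite, and fix $c,v>0$.*

*(a) Inequality (2) holds for $|\mu|\ge1$ and all $t\ge0$.*

*(b) Inequality (3) holds for all $\mu$ and all $t\ge0$, with $K_1=a_2$, any $K_6\ge1$ and any positive $K_2,\dots,K_5$.*

*(c) If $c\le v$, then (4) holds whenever $|\mu|^2<ct$, with*

$$K_6=C,\qquad K_7=a_2\sqrt{\pi/(2v)},\qquad K_8=2v.$$

*(d) If $c>v$, then for any fixed $K_6,K_7,K_8$, inequality (4) fails at $\mu=0$ for all sufficiently large $t$.*

### 3.3 The printed and corrected statements

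Parts (a) and (b) give the first two bounds exactly as printed. By (c) and (d), the third bound with the printed value $c=1/\tau$ is true if and only if $v\tau\ge1$.

This restriction comes from a slip in equation (17) of Barber and Nason, where $\Sigma^{-1}$ is replaced by $\tau$ times the identity. The valid comparison is $x^T\Sigma^{-1}x\le|x|^2/\tau$, which leads to $c=\tau$. Since $\tau\le\sigma$, part (c) proves the corrected bound for every positive definite $\Sigma$. Table 1 lists the possibilities.

| Version of (4) | $c$ | $v$ | True exactly when |
|---|---|---|---|
| Corrected | $\tau$ | $\sigma$ | always |
| As derived in their appendix B.5 | $1/\tau$ | $\sigma$ | $\sigma\tau\ge1$ |
| As stated, with $\sigma^{-1/2}$ a standard deviation | $1/\tau$ | $1/\sigma$ | $\sigma=\tau$ |
| As stated, with $\sigma^{-1/2}$ a variance | $1/\tau$ | $\sigma^{-1/2}$ | $\tau^2\ge\sigma$ |

Table 1: *Validity of (4) for positive definite $\Sigma$, with constants independent of $\mu$ and $t$.*

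One might instead restrict to $t\le T$ and let the constants depend on $T$. In that weaker sense (4) holds for all $c$ and $v$: since $0<u\le\sqrt{cT}$, it follows from (5) with $K_6=K_8=1$ and $K_7=a_2/\varphi_v(\sqrt{cT})$.

## 4 Conclusions and discussion

Barber and Nason regarded their result as somewhat weaker than the real-valued bound of Johnstone and Silverman. Equations (6) and (7) remove that difference in form. They bound the risk by a multiple of $|\mu|^2$ plus a term free of $\mu$, with equality at $\mu=0$. For $n$ observations and the usual threshold $t=2\log n$, they give

$$r(\mu,2\log n)\le a_2\,\frac{1+\log n}{n}+C|\mu|^2 .$$

The proof of (6) uses neither the dimension nor the elliptical shape of the discarded region. It applies unchanged to a non-singular normal vector in any dimension, with $a_2=\operatorname{tr}\Sigma$ and $\tau$ the least eigenvalue, and to any rule $XI(X\notin B)$ for which $B=-B$ is a Borel set.

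## A Proof of Proposition 1

### A.1 Decomposition of the risk

Let $f$ be the $N_2(0,\Sigma)$ density, let $B=\{x:x^T\Sigma^{-1}x\le t\}$, and define

$$G(\mu)=\int_B|x-\mu|^2f(x-\mu)\,dx .$$

Since $E|X-\mu|^2=a_2$, we have $0\le G(\mu)\le a_2$. The loss is $|\mu|^2$ on $B$ and $|X-\mu|^2$ elsewhere, so

$$r(\mu,t)=a_2-G(\mu)+|\mu|^2P(X\in B). \tag{8}$$

This proves (5).

### A.2 Reflection

Put $\delta=\mu^T\Sigma^{-1}\mu\le|\mu|^2/\tau$. Expanding the exponents and applying the Cauchy–Schwarz inequality give, respectively,

$$f(x-\mu)f(x+\mu)=e^{-\delta}f(x)^2,\qquad |x-\mu|\,|x+\mu|\ge(x-\mu)^T(x+\mu)=|x|^2-|\mu|^2 .$$

The substitution $x\to-x$ shows that $G(\mu)=G(-\mu)$. Hence, by the arithmetic-geometric mean inequality,

$$
\begin{aligned}
G(\mu)&=\int_B\tfrac12\left\{|x-\mu|^2f(x-\mu)+|x+\mu|^2f(x+\mu)\right\}dx\\
&\ge e^{-\delta/2}\int_B\left(|x|^2-|\mu|^2\right)f(x)\,dx\\
&\ge(1-\delta/2)\,G(0)-|\mu|^2,
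\end{aligned}
$$

where the last step uses $1-\delta/2\le e^{-\delta/2}\le1$. Insert this in (8). As $r(0,t)=a_2-G(0)$ and $G(0)\le a_2$, we obtain

$$r(\mu,t)\le r(0,t)+a_2\delta/2+2|\mu|^2\le r(0,t)+C|\mu|^2,$$

which is (6).

### A.3 The risk at zero

When $\mu=0$, the coordinates of $X$ along the eigenvectors of $\Sigma$ are $\sqrt\sigma\,W_1$ and $\sqrt\tau\,W_2$, with $W_1,W_2$ independent standard normal variables. The statistic $\theta=W_1^2+W_2^2$ is symmetric in $W_1,W_2$ and is exponential with mean 2. Therefore

$$r(0,t)=E\{(\sigma W_1^2+\tau W_2^2)I(\theta>t)\}=\frac{a_2}{2}E\{\theta I(\theta>t)\}=\frac{a_2}{4}\int_t^\infty se^{-s/2}\,ds .$$

The integral equals $2(t+2)e^{-t/2}$, which gives (7). This expression also shows that $r(0,t)$ decreases in $t$. ∎

## B Proof of Theorem 1

### B.1 Parts (a) and (b)

Both follow from (5). If $|\mu|\ge1$ then $a_2+|\mu|^2\le(1+a_2)|\mu|^2$, and the middle term of (3) is always positive.

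### B.2 Parts (c) and (d)

Suppose that $c\le v$ and $|\mu|^2<ct$. Then $0<u\le\sqrt{ct}$, so $u^2/v\le t$. By monotonicity and (7),

$$r(0,t)\le r(0,u^2/v)=\frac{a_2}{2v}(u^2+2v)\,e^{-u^2/(2v)}=K_7\,\varphi_v(u)\,(u^2+K_8).$$

Now (6) gives (4).

Suppose instead that $c>v$, and take $\mu=0$. By (7) the left side of (4) is at least $a_2e^{-t/2}$. The right side is a constant multiple of $(ct+K_8)e^{-ct/(2v)}$, which is $o(e^{-t/2})$ as $t\to\infty$. This proves (d). ∎

### B.3 A remark on the constants

This remark is not needed for Theorem 1. The theorem of Barber and Nason leaves its constants unspecified, but their appendix gives values, including $K_1=2\sigma\sqrt{\sigma/\tau}$ and $K_6=\sqrt{\sigma\tau}$. The latter should be 1, because the Jacobian in their equation (13) is already absorbed by the transformed density. Part (b) allows $K_6=1$, and its $K_1=a_2$ is no larger than theirs.

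We can also take $K_6=1$ in (4), with $v=\sigma$, whenever their disc comparison is valid, that is, when $c\le\tau$. The argument is a shortened form of their appendix B.5. Let $|\mu|^2<ct$ and $Z=X-\mu$. If $\theta>t$ then $|X|>\sqrt{ct}$, so $|Z|>u$ and $Z^T\Sigma^{-1}Z>u^2/\sigma$. By (7) and $a_2\le2\sigma$,

$$r(\mu,t)\le r(0,u^2/\sigma)+|\mu|^2\le(u^2+2\sigma)\,e^{-u^2/(2\sigma)}+|\mu|^2 .$$

Their first term is this one multiplied by $\sqrt{\sigma/\tau}\ge1$.
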